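# When Does the Minimum Approximated Information Criterion Find the True Model? Exact Selection Probabilities in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum approximated information criterion (MIC) smooths BIC with a hyperbolic tangent of sharpness $a$. In fixed dimension, it is known that one of its local minimizers has the oracle property. We determine when the global minimizer, and when the limit of gradient descent, has this property. In fixed dimension the global minimizer has it if and only if $a\ln^3 n/n\to\infty$. In polynomially growing dimension we obtain the exact asymptotic probability that the global minimizer selects the true generalized linear model. The formula covers general monotone penalties and correlated designs, and it gives the critical sharpness of MIC with its constant. For fixed $a$ the global minimizer fails, but gradient flow started at the maximum likelihood estimate can succeed. We find its exact asymptotic success probability as well, and this does not depend on $a$.

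## 1 Introduction

Consider independent responses $y_1,\dots,y_n$ that follow a generalized linear model (GLM) with predictors $x_i\in\mathbb R^p$ and log-likelihood $L(\beta)$. The true coefficient $\beta_0$ has support $S$ of size $q<p$, and $N$ denotes the complement of $S$. Su, Fan, Levine, Nunn and Tsai (2016) replace best subset selection under BIC by the smooth problem

$$
\min_\gamma\ Q=-2L(\beta)+\lambda\sum_{j=1}^p w(\gamma_j),\qquad \beta_j=\gamma_jw(\gamma_j),\qquad w(\gamma)=\tanh(a\gamma^2),\tag{1.1}
$$

with $\lambda=\ln n$. Their main result, Theorem 3.1 of that paper, takes $p$ fixed and $a=O(n)$. It states that some local minimizer is $\sqrt n$-consistent, vanishes on $N$, and is efficient on $S$. They compute the estimate with a global optimizer and recommend a fixed $a\in[10,50]$. Since (1.1) has many local minimizers, their theorem does not say whether the computed one is the good one.

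Much is known for related criteria. Dicker, Huang and Lin (2013) treat a local minimizer of another approximation to the $\ell_0$-norm, and McInerney (2026) studies a smooth information criterion for GLMs numerically. Fan and Lv (2011) and Loh and Wainwright (2017) treat local solutions under folded concave penalties in high dimensions. Global minimizers are analyzed by Zhang and Zhang (2012) for least squares and by Fan and Lv (2013) for GLMs.

For discrete selection in GLMs, Chen and Chen (2012) prove consistency of the extended BIC. Barber and Drton (2015) and Lee, Chae and Martin (2025) need $n$ to exceed a quantity of order $q^3\ln p$. The Bayesian oracle theorem of Li and Lu (2026) needs $q^2\ln p=o(n)$ and $q^3=o(n\ln p)$ in logistic and Poisson regression. All of these theorems give sufficient conditions. Sharp error exponents are known for Gaussian linear models with structured designs (Ji and Jin, 2012; Ke and Wang, 2022).

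In this article we replace the existence statement by necessary and sufficient conditions for two specified estimators.

1. For fixed $p$, the global minimizer has the oracle property exactly when $a\gg n/\ln^3n$. With fixed $a$ it retains every predictor with probability tending to one.
2. For growing $p$, possibly much larger than $n$, the global minimizer selects $S$ with probability $e^{-\mu_n}+o(1)$ for an explicit $\mu_n$. This holds for general monotone penalties and requires $q^2\ln p=o(n)$, with no cubic condition on $q$.
3. For fixed $a$, gradient flow selects $S$ with probability $e^{-\nu_n}+o(1)$ for a different explicit $\nu_n$.

To our knowledge, neither formula was previously available for GLMs. Section 2 introduces the threshold of a penalty, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 The Threshold of an Approximated BIC

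### 2.1 Unit Dent Functions and Other Monotone Penalties

Let $\varphi=\varphi_n$ be even and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$. Examples are multiples of the unit dent functions of Su et al., SCAD, MCP, bridge penalties and the $\ell_0$ penalty. Consider

$$
\min_{\|\beta\|_0\le m}\ Q(\beta)=-2L(\beta)+\sum_{j=1}^p\varphi(\beta_j).\tag{2.1}
$$

The choice $m=p$ imposes no restriction. Let $I$ be the average Fisher information at $\beta_0$. For $j\in N$ define

$$
s_j^2=I_{jj}-I_{jS}I_{SS}^{-1}I_{Sj},\qquad
T_j=\inf_{u>0}\frac{u^2+\varphi\{u/(\sqrt n s_j)\}}{2u}.\tag{2.2}
$$

This is the threshold level of Zhang and Zhang (2012), computed here with the efficient information $s_j^2$. The $\ell_0$ penalty with weight $\lambda$ has $T_j=\sqrt\lambda$. Substituting $u=\sqrt n s_j\beta$ shows that $T_j\le\max(s_j/s_k,s_k/s_j)\,T_k$.

### 2.2 Reparameterization

MIC corresponds to $\varphi=\lambda\rho_a$, where $\rho_a(\gamma w(\gamma))=w(\gamma)$. Uniformly in $a$ and $\beta\neq0$,

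$$
\rho_a(\beta)\asymp\min\{1,(a\beta^2)^{1/3}\},\qquad |\beta\rho_a'(\beta)|\le3e^{-a\beta^2}.\tag{2.3}
$$

The first relation follows from $\tanh x\asymp\min(x,1)$. For the second, note that $|\gamma|\ge|\beta|$ and
$$\beta\rho_a'=\frac{\gamma ww'}{w+\gamma w'}\le\gamma w'\le 8a\gamma^2e^{-2a\gamma^2}.$$
Thus MIC behaves near zero like a bridge penalty with exponent $2/3$. Hoff (2017) describes a similar effect of product parameterizations.

Putting $y=\sqrt{n/\lambda}\,s_j\gamma$ in (2.2) gives

$$
T_j=\sqrt\lambda\;\Theta\!\left(\frac{a\lambda}{ns_j^2}\right),\qquad
\Theta(k)=\frac12\min_{y>0}\left\{y\tanh(ky^2)+\frac1y\right\}.\tag{2.4}
$$

The function $\Theta$ is continuous and strictly increasing, and

$$
\tanh(k/4)\le\Theta(k)^2<1,\qquad \Theta(k)\sim\tfrac23(3k)^{1/4}\quad(k\to0).\tag{2.5}
$$

For the upper bound take $y=1$. For the lower bound treat $y\le1/2$ and $y>1/2$ separately. For the limit put $y=k^{-1/4}z$, so that $2k^{-1/4}\Theta(k)\to\min_{z>0}(z^3+1/z)$.

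## 3 Asymptotic Properties

We write $\tilde\beta$ for any global minimizer and $\bar\Phi$ for the standard normal upper tail.

### 3.1 The Global Minimizer in Fixed Dimension

The first result keeps the setting of Su et al. We add concavity of $L$ to control the objective far from $\beta_0$.

**Theorem 3.1.** *Let $p$ and $\beta_0$ be fixed. Let the data be i.i.d. and satisfy conditions (A)–(C) of Fan and Li (2001), and let $L$ be concave on $\mathbb R^p$. Consider (1.1) with $\lambda=\ln n$ and any $a=a_n>0$, and put $c_n=a_n\ln^3n/n$.*

*(i) ($\sqrt n$-Consistency) A global minimizer exists with probability tending to one, and $\|\tilde\beta-\beta_0\|=O_p(n^{-1/2})$.*

*(ii) (Oracle Property) $P(\tilde\beta_N=0)\to1$ if and only if $c_n\to\infty$. In that case $\sqrt n(\tilde\beta_S-\beta_{0S})\to N(0,I_{SS}^{-1})$ in distribution.*

*(iii) (No Selection) If $c_n\to0$, then $\sqrt n(\tilde\beta-\beta_0)\to N(0,I^{-1})$ in distribution, and all components of $\tilde\beta$ are nonzero with probability tending to one.*

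Given (2.3), the proof follows the analysis of bridge estimators by Knight and Fu (2000). Part (iii) applies to every fixed $a$.

### 3.2 The Global Minimizer in Growing Dimension

Now let the design $X$ be deterministic, and let $L(\beta)=\sum_i\{y_ix_i^T\beta-b(x_i^T\beta)\}$ be a canonical GLM log-likelihood. Put $\omega_i=b''(x_i^T\beta_0)$, so that $I=n^{-1}\sum_i\omega_ix_ix_i^T$. Also put $h=\max_ix_{iS}^TI_{SS}^{-1}x_{iS}/n$ and $\beta_{\min}=\min_{j\in S}|\beta_{0j}|$. In the following conditions, $\kappa$ and $K$ are positive constants.

**(C1)** On $\mathbb R$, $b''>0$ and $|b'''|\le Kb''$. Moreover $\max_i|\ln\omega_i|=o(\ln n)$.

**(C2)** $p\to\infty$, $1\le q\le p/2$, $q<m\le p$, $m\ln p\le n^{1-\kappa}$, and $qh\to0$.

**(C3)** No column of $X$ is zero. For every $u$ with at most $m$ nonzero entries outside $S$,
$$u^TIu\ge\kappa\|u_S\|^2,\qquad n^{-1}\sum_i\omega_i|x_i^Tu|^3\le K(u^TIu)^{3/2}.$$

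**(C4)** The signals satisfy
$$\frac{n\beta_{\min}^2}{\ln p}\to\infty,\qquad \max_{j\in S}\frac{\varphi(2\beta_{0j})}{n\beta_{0j}^2}\to0,\qquad \sum_{j\in S}\varphi(2\beta_{0j})=o(n).$$
For $j\in S$, $\varphi$ is Lipschitz on $[|\beta_{0j}|/2,2|\beta_{0j}|]$ with constant $\sqrt n\,\ell_j$, and $q/\sqrt n+\|\ell\|\to0$.

**(C5)** $m\ge p^\kappa$; $\ \kappa\|u\|^2\le u^TIu\le K\|u\|^2$ for the vectors $u$ in (C3); and $(q/\sqrt n+\|\ell\|)\sqrt{\ln p}\to0$.

The requirement on $b$ holds in linear, logistic and Poisson regression. The cubic bound in (C3) is also used by Li and Lu (2026), and its population version by Barber and Drton (2015). No incoherence condition is imposed. By (2.3), the requirements on the signals and the penalty in (C4) and (C5) hold for MIC if

$$
n\beta_{\min}^2\gg\lambda+\ln p,\qquad q\lambda=o(n),\qquad \lambda\sqrt{q\ln p}\;e^{-a\beta_{\min}^2/4}=o(\sqrt n\beta_{\min}).
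$$

Take $\lambda=\ln n$ and $p$ polynomial in $n$. Then these requirements hold for every sequence $a$ if $\beta_{\min}$ is bounded away from zero. For $a\ge n$ they reduce to $n\beta_{\min}^2\gg\ln n$.

Let $\mathcal C_n$ be the event that the minimum in (2.1) is attained and every minimizer has support $S$.

**Theorem 3.2.** *Assume (C1)–(C4).*

*(i) (Exact Selection Probability) If (C5) also holds, then*
$$P(\mathcal C_n)=e^{-\mu_n}+o(1),\qquad \mu_n=2\sum_{j\in N}\bar\Phi(T_j).$$

*(ii) (A Sufficient Condition without (C5)) If $\min_{j\in N}T_j^2\ge(2+\delta)\ln p$ for a fixed $\delta>0$, then $P(\mathcal C_n)\to1$.*

*(iii) (Asymptotic Normality) Whenever $P(\mathcal C_n)\to1$, we have $\|\tilde\beta-\beta_0\|=O_p(\sqrt{q/n})$, and for any deterministic unit vectors $\xi_n\in\mathbb R^q$,*
$$\sqrt n\,\xi_n^TI_{SS}^{1/2}(\tilde\beta_S-\beta_{0S})\to N(0,1)\quad\text{in distribution}.$$

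Under (C1)–(C5), the oracle property therefore holds if and only if $\mu_n\to0$. The penalty enters only through its thresholds, and the correlations among the null predictors do not enter at all. Part (ii) allows $p$ to grow exponentially in a power of $n$.

**Corollary 3.3.** *Consider MIC with $\lambda=\ln n$ under (C1)–(C5).*

*(i) (Critical Sharpness) Suppose $\limsup\ln p/\ln n<1/2$, and set*
$$a^*=\frac n{\ln n}\,\Theta^{-1}\!\left(\sqrt{\frac{2\ln p}{\ln n}}\right).$$
*Fix $\delta\in(0,1)$. The oracle property holds if $a\ge(1+\delta)a^*\max_js_j^2$, and $P(\mathcal C_n)\to0$ if $a\le(1-\delta)a^*\min_js_j^2$. When $\ln p=o(\ln n)$,*
$$a^*\sim\frac{27}{4}\,\frac{n\ln^2p}{\ln^3n}.$$

*(ii) (Critical Dimension) If $\liminf a/n>0$, then*
$$P(\mathcal C_n)=\exp\left\{-p\sqrt{\frac{2}{\pi n\ln n}}\right\}+o(1).$$
*No sequence $a$ gives the oracle property unless $p=o(\sqrt{n\ln n})$.*

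Condition (C2) permits $m=p$ throughout the critical range $p=O(\sqrt{n\ln n})$. The corollary thus covers the unrestricted problem (1.1).

### 3.3 Gradient Descent in $\gamma$

The smoothness of (1.1) suggests a second estimator. Let $\hat\beta$ be the full maximum likelihood estimate (MLE), and follow

$$
\frac{d\gamma}{dt}=-\frac1n\nabla_\gamma Q,\qquad \gamma(0)=\hat\beta.\tag{3.1}
$$

Let $\mathcal G_n$ be the event that $\hat\beta$ exists and $\gamma(t)$ converges to a point with support $S$. For $j\in N$ put
$$\alpha_j=\tfrac12\left\{1+s_j\sqrt{(I^{-1})_{jj}}\right\}\ge1.$$

**Theorem 3.4.** *Consider the canonical GLM under (C1). Let $q\ge1$, $\beta_{0S}$ and $a>0$ be fixed, and let $\lambda=\ln n$. Suppose that $|x_{ij}|\le K$, that the eigenvalues of $I$ lie in $[\kappa,K]$, and that $p\le n^{1/5-\kappa}$. Then*
$$
P(\mathcal G_n)=e^{-\nu_n}+o(1),\qquad
\nu_n=\sqrt{\frac6{\pi\ln n}}\ \sum_{j\in N}\frac{\alpha_j}{\sqrt{2\alpha_j-1}}\;n^{-1/(6\alpha_j)}.
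$$
*If $\nu_n\to0$, then with probability tending to one the limit of (3.1) is a strict local minimizer of (1.1), and its coefficient vector $\beta$ lies within $O(\ln n/n)$ of the MLE of the true model.*

For fixed $p$ we always have $\nu_n\to0$, so the flow constructs a local minimizer of the kind whose existence Su et al. assert. For diagonal $I$ it does so if and only if $p=o(n^{1/6}\sqrt{\ln n})$.

The mechanism is specific to the reparameterization. Near $\gamma_j=0$, the likelihood gain is cubic in $\gamma_j$ and the penalty is quadratic. The two terms share the factor $a$, so the location of the barrier between them is asymptotically free of $a$.

## 4 Discussion

The choice of $a$ and the choice of optimizer cannot be separated. Global optimization requires $a$ to be nearly of order $n$, and it can then handle $p=o(\sqrt{n\ln n})$ predictors. With a fixed $a$, descent from the MLE is selection consistent in a smaller range of dimensions, and minimizing the objective more thoroughly destroys this consistency.

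Theorems 3.2 and 3.4 assume a canonical link and known dispersion. The exact formula in Theorem 3.2 requires polynomial $p$ and signals above the detection boundary, and a cap on the model size is needed when $p$ approaches or exceeds $n$. Theorem 3.4 concerns continuous time and fixed $q$. We leave the removal of these restrictions open.

# APPENDIX: PROOFS

The letters $c,C$ denote positive constants that may change between occurrences, and $n$ is taken large.

## A Proof of Theorem 3.1

Write $\beta=\beta_0+u/\sqrt n$ and $W=\nabla L(\beta_0)/\sqrt n$, so that $W\to N(0,I)$ in distribution. Conditions (A)–(C) provide the information identities, a positive definite $I$, and an integrable local bound on the third derivatives. Hence the gradient of $-2L$ in $u$ is $-2W+2Iu+o_p(1)\|u\|$, uniformly on $\|u\|\le n^{1/4}$.

The penalty lies in $[0,p\ln n]$. By concavity of $L$, with probability tending to one, $Q>Q(\beta_0)$ outside this ball, so a minimizer exists inside it. In the ball, (2.3) shows that the penalty on $S$ has gradient $O(\ln n/\sqrt n)$ in $u$, whatever $a$ is. Therefore

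$$
Q(\beta)-Q(\beta_0)=-2W^Tu+u^TIu+\sum_{j\in N}\phi_n(u_j)+o_p(1)(\|u\|+\|u\|^2),\tag{A.1}
$$

where $\phi_n(u)\asymp\min\{\ln n,c_n^{1/3}|u|^{2/3}\}$. Every minimizer thus satisfies $\tilde u=O_p(1)$, which is (i).

If $c_n\to\infty$, then $\phi_n(u)/|u|\to\infty$ uniformly on $0<|u|\le C$. The likelihood term has gradient $O_p(1)$ on bounded sets, so replacing a nonzero $\tilde u_N$ by zero would lower $Q$. Hence $\tilde u_N=0$ with probability tending to one, and (A.1) gives $\tilde u_S=I_{SS}^{-1}W_S+o_p(1)$.

Suppose instead that $c_n$ is bounded along a subsequence. Put $\hat u=I^{-1}W$ and $\Sigma=I_{NN}-I_{NS}I_{SS}^{-1}I_{SN}$. By (A.1), the minimum over $u_N=0$ exceeds the value at $\hat u$ by at least
$$\hat u_N^T\Sigma\hat u_N-C\sum_{j\in N}|\hat u_j|^{2/3}-o_p(1).$$
This is positive with probability bounded away from zero, because $\hat u_N$ has a nondegenerate normal limit. This proves (ii).

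If $c_n\to0$, then $\phi_n\to0$ locally uniformly and $\tilde u=\hat u+o_p(1)$. The limit law gives no mass to coordinate hyperplanes, which proves (iii). $\square$

## B A Poisson Approximation

The next lemma, in the spirit of Berman (1964), is used for both exact formulas. Put $\tau=\sqrt{\ln p}$, with $p\to\infty$. In a graph of maximum degree at most $\Delta\ge1$, at most $\Delta^{2(k-1)}$ connected $k$-sets contain a given vertex, as one sees by walking around a spanning tree.

**Lemma B.1.** *Consider at most $p$ centered variables $Z_j$ with unit variances and correlations $|R_{jl}|\le\bar r<1$ for $j\ne l$. Let $c\tau\le t_j\le C\tau$ and $\sum_j\bar\Phi(t_j)=O(1)$. Let $E_j\subset\{|Z_j|>t_j\}$ be events with $\sum_jP(E_j)\to M$. Assume the following for each fixed $k$.*

*(a) Every linear combination $Y$ of at most $k$ of the $Z_j$, with coefficients $O(\tau)$, satisfies $\mathbb Ee^Y\le Ce^{\operatorname{Var}(Y)/2}$.*

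*(b) For each small $\vartheta>0$ there is a graph of maximum degree $O(p^{8\vartheta})$ in which nonadjacent vertices have $|R_{jl}|\le p^{-2\vartheta}$, and $P(\bigcap_JE_j)\sim\prod_JP(E_j)$ uniformly over $k$-sets $J$ that contain no edge.*

*Then the probability that no $E_j$ occurs tends to $e^{-M}$.*

*Proof.* By the Bonferroni inequalities, it suffices to show that $\sum_{|J|=k}P(\bigcap_JE_j)\to M^k/k!$ for each $k$. Since $\max_jP(E_j)\le p^{-c}$, (b) shows that the sets without an edge contribute $M^k/k!+o(1)$ when $\vartheta$ is small.

Let $J$ contain an edge. Form $J_0$ by taking from each connected component of $J$ a vertex with the smallest threshold. Choose $j\in J_0$ and another vertex $i$ in the same component. For signs $\sigma_l$, put
$$
Y=\sum_{l\in J_0\setminus j}t_l\sigma_lZ_l+\frac{t_j(\sigma_iZ_i+\sigma_jZ_j)}{1+\bar r},\qquad
y=\sum_{l\in J_0\setminus j}t_l^2+\frac{2t_j^2}{1+\bar r}.
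$$
Then $\operatorname{Var}(Y)\le y+o(1)$, and on $\bigcap_JE_l$ we have $Y>y$ for some choice of signs. By (a),
$$P\Big(\bigcap_JE_l\Big)\le Ce^{-y/2}\le Cp^{-c}\prod_{l\in J_0}e^{-t_l^2/2},$$
with $c$ independent of $\vartheta$. Each $J_0$ arises from $O(p^{16k\vartheta})$ sets $J$, and $\sum_le^{-t_l^2/2}=O(\tau)$. The total contribution is $O(p^{16k\vartheta-c}\tau^k)$, which tends to zero if $\vartheta$ is small enough for this $k$. $\square$

## C Proof of Theorem 3.2

### C.1 Expansions and score bounds

Let $\eta_i=x_i^T\beta_0$ and $e_i=y_i-b'(\eta_i)$. On $\mathbb R^n$ define
$$\langle v,v'\rangle=\sum_i\omega_iv_iv_i',\qquad |v|^2=\langle v,v\rangle,\qquad |v|_3^3=\sum_i\omega_i|v_i|^3.$$
Let $\mathcal V$ be the cone of vectors $Xu$ with $u$ as in (C3), and let $\mathcal V_0$ be the column span of $X_S$. For $v\in\mathcal V$,

$$
|v|_3^3\le Kn^{-1/2}|v|^3,\qquad \|v\|_\infty\le n^{-1/6+o(1)}|v|.\tag{C.1}
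$$

For $v\in\mathcal V_0$ we also have $\|v\|_\infty\le\sqrt h\,|v|$.

By (C1), $b''(\eta_i+t)\ge\omega_i(1-K|t|)$ for all $t$, and $|b''(\eta_i+t)-\omega_i|\le C\omega_i|t|$ for $|t|\le2$. Consequently

$$
\ln \mathbb E\exp(e^Tv)=|v|^2/2+O(|v|_3^3)\qquad\text{if }\|v\|_\infty\le1.\tag{C.2}
$$

Let $D(v)$ be the value of $-2L$ at the linear predictor $\eta+v$. Take $v^\circ,v\in\mathcal V$ with $\|v^\circ\|_\infty\le1$. Taylor's formula, Hölder's inequality and (C.1) give

$$
D(v^\circ+v)-D(v^\circ)\ge-2e^Tv+2\langle v^\circ,v\rangle+|v|^2-Cn^{-1/2}(|v^\circ|^2+|v|^2)|v|.\tag{C.3}
$$

If also $\|v\|_\infty\le1$, the reverse inequality holds with $+C$ in place of $-C$.

For $j\in N$, project the $j$th column of $X$ off $\mathcal V_0$ in $\langle\cdot,\cdot\rangle$. The residual has length $\sqrt ns_j$, which is positive by (C3). Normalize it to a unit vector $z_j$, and set
$$Z_j=e^Tz_j,\qquad R_{jl}=\langle z_j,z_l\rangle,\qquad v_u=\sum_{j\in N}u_jz_j.$$
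Let $A$ be the matrix with columns $I_{SS}^{-1}I_{Sj}/s_j$. Adding $v_u$ to the linear predictor changes $\beta_j$ by $u_j/(\sqrt ns_j)$ and changes $\sqrt n\beta_S$ by $-Au$. By (C3), $\|Au\|\le|v_u|/\sqrt\kappa$ when $\|u\|_0\le m$.

Below, $J$ ranges over nonempty subsets of $N$ of size at most $m$. Let $\chi_J$ be the maximum of $e^Tv$ over unit vectors $v\in\operatorname{span}(z_j:j\in J)$.

**Lemma C.1.** *There are events $\mathcal E$ with $P(\mathcal E)\to1$ such that, for each fixed $\delta\in(0,1)$,*
$$P(\chi_J^2\ge x,\ \mathcal E)\le C_\delta^{|J|}e^{-(1-\delta)x/2},$$
*uniformly in $J$ and $0<x\le Cm\tau^2$.*

*Proof.* Let $\mathcal E=\{\max_i|e_i|/\omega_i\le n^{\kappa/4}\}$. By (C.2), $P(|e_i|>C\omega_i+2\ln n)\le2n^{-2}$, so $P(\mathcal E)\to1$.

Take $v\in\mathcal V$ with $|v|^2\le Cm\tau^2$, and put $\bar v_i=v_i1\{|v_i|\le1\}$. On $\mathcal E$, (C.1) and (C2) give
$$|e^T(v-\bar v)|\le n^{\kappa/4}|v|_3^3\le Cn^{-\kappa/4}|v|^2.$$
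Applying (C.2) and Markov's inequality to $\bar v$ yields
$$P(e^Tv\ge|v|^2,\ \mathcal E)\le\exp\{-(1-o(1))|v|^2/2\}.$$
The unit sphere of the span has a $\zeta$-net of at most $(3/\zeta)^{|J|}$ points, on which the maximum of $e^Tv$ is at least $(1-\zeta)\chi_J$. Apply the last bound to these points scaled by $(1-\zeta)\sqrt x$, with $\zeta=\delta/3$. $\square$

Define $v^*\in\mathcal V_0$ by $\langle v^*,v\rangle=e^Tv$ for all $v\in\mathcal V_0$. Let $\beta^*$, supported in $S$, satisfy $X(\beta^*-\beta_0)=v^*$. Then $\mathbb E|v^*|^2=q$.

Each $\sqrt n(\beta^*_j-\beta_{0j})$ equals $e^Tv$ for a deterministic $v\in\mathcal V_0$ with $|v|^2\le1/\kappa$. Since $qh\to0$, (C.2) applies to $\pm\sqrt{\ln(2q)}\,v$. A union bound gives $\sqrt n\|\beta^*-\beta_0\|_\infty=O_p(\tau)$.

Call $\beta^\circ$ a *base point* if it is supported in $S$ and $|X(\beta^\circ-\beta^*)|\le1$. Write $v^\circ=X(\beta^\circ-\beta_0)$. Choose a deterministic $r_n\to0$ with $r_n\gg q/\sqrt n+\|\ell\|$, and with $r_n\tau\to0$ if (C5) holds. With probability tending to one, for all $J$ and all base points,

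$$
\chi_J^2\le6|J|\tau^2,\qquad \|v^\circ\|_\infty\le1,\qquad \|\beta^\circ-\beta_0\|_\infty\le\beta_{\min}/4,\qquad C(n^{-1/2}|v^\circ|^2+\|\ell\|)\le r_n.\tag{C.4}
$$

The first bound follows from Lemma C.1 with $\delta=1/3$. We work on $\mathcal E$ and (C.4) in all comparisons of $Q$ below.

### C.2 Reduction to an inequality on the null coordinates

Put
$$H=\sqrt n\beta_{\min}/8,\qquad \varepsilon=64\max_{j\in S}\frac{\varphi(2\beta_{0j})}{n\beta_{0j}^2},\qquad g_H(d)=\sum_{j\in S}(|d_j|-H)_+^2.$$
Then $H\gg\tau$ and $\varepsilon\to0$. The function $g_H$ is the squared distance to a centered cube. It is therefore convex and even, with $g_H(d)\le\|d\|^2$ and $g_H(d+d')\le2g_H(d)+2\|d'\|^2$.

For a base point $\beta^\circ$, any $\beta$, and $d=\sqrt n(\beta-\beta^\circ)_S$, we have

$$
\sum_{j\in S}\{\varphi(\beta_j^\circ)-\varphi(\beta_j)\}\le\|\ell\|\,\|d\|+\varepsilon g_H(d).\tag{C.5}
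$$

Indeed, if $|d_j|\le\sqrt n|\beta_{0j}|/4$, the Lipschitz bound applies. Otherwise the $j$th term is at most $\varphi(2\beta_{0j})$, while $|d_j|-H\ge\sqrt n|\beta_{0j}|/8$.

**Localization.** Let $\beta$ be feasible with $Q(\beta)\le Q(\beta^*)$. Write $v=X(\beta-\beta^*)=\theta+v_u$, where $\theta\in\mathcal V_0$ and $u_j=\sqrt ns_j\beta_j$. At $v^\circ=v^*$, the linear terms in (C.3) equal $-2Z^Tu$. Hence, for a small constant $c_1$,
$$D(v^*+v)-D(v^*)\ge|v|^2/2-5\sqrt m\,\tau|v|\qquad\text{if }|v|\le c_1\sqrt n.$$
By convexity along rays, the left side is at least $c_1^2n/4$ when $|v|\ge c_1\sqrt n$. This exceeds the whole penalty at $\beta^*$, which is $o(n)$. So $|v|<c_1\sqrt n$, and (C.5) with $\|d\|\le|v|/\sqrt\kappa$ gives $|v|\le C\sqrt m\,\tau$.

The cubic term in (C.3) is now at most $\delta_n|v|^2$, where $\delta_n=Cn^{-\kappa/2}$. If $u=0$, then (C.3) and (C.5) give $0\ge|\theta|^2/2-r_n|\theta|$. Thus

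$$
\beta_N=0\ \text{ and }\ Q(\beta)\le Q(\beta^*)\quad\Longrightarrow\quad|X(\beta-\beta^*)|\le2r_n.\tag{C.6}
$$

**Comparison with a base point.** Suppose $u\ne0$. If $|\theta|>1$, take $\beta^\circ=\beta^*$. Otherwise take the base point with $X(\beta^\circ-\beta^*)=\theta$. In both cases $X(\beta-\beta^\circ)=\theta^\circ+v_u$, where $\theta^\circ\in\mathcal V_0$ is zero or has length greater than one, and the linear terms in (C.3) equal $-2Z^Tu$.

Apply (C.3) and (C.5), using $g_H(d)\le2g_H(Au)+2|\theta^\circ|^2/\kappa$. The terms in $\theta^\circ$ add up to $(1-o(1))|\theta^\circ|^2-r_n|\theta^\circ|\ge0$. Hence

$$
Q(\beta)-Q(\beta^\circ)\ge F(u)+\sum_{j\in N}\varphi(\beta_j),\tag{C.7}
$$
where
$$F(u)=(1-\delta_n)|v_u|^2-2Z^Tu-r_n|v_u|-2\varepsilon g_H(Au).$$

**Rounding.** We next use the comparison between the hard-thresholding and $\ell_0$ penalties, an idea found in Zheng, Fan and Lv (2014) and She (2016). Let
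$$\psi_t(u)=\max_{0\le s\le|u|}(2ts-s^2)=t^2-(t-|u|)_+^2.$$
Monotonicity of $\varphi$ and (2.2) give $\varphi(\beta_j)\ge\psi_{T_j}(u_j)$. If $0<t_j<T_j$ and $u_j\ne0$, this strictly exceeds $\psi_{t_j}(u_j)$.

Since $|z_j|=1$, the function $F(u)+\sum_j\psi_{t_j}(u_j)$ is concave in $u_j$ on each of $[-t_j,0]$ and $[0,t_j]$. Moving one coordinate at a time to an endpoint, we can arrange that every $u_j$ is zero or has $|u_j|\ge t_j$. This neither increases the function nor enlarges the support.

It follows that, for thresholds $0<t_j<T_j$, the right side of (C.7) is positive provided that

$$
F(u)+\sum_{j\in J}t_j^2\ge0\qquad\text{for all }J\text{ and all }u\text{ supported in }J.\tag{C.8}
$$

In that case every feasible $\beta$ with $\beta_N\ne0$ is strictly worse than some point supported in $S$. On the compact set described in (C.6), $Q$ is continuous and all coordinates in $S$ are nonzero. So (C.8) implies $\mathcal C_n$.

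Fix a small $\delta>0$, and call $J$ *heavy* if $\chi_J^2\ge(1-\delta)\sum_Jt_j^2$. For $u$ supported in $J$,
$$F(u)\ge(1-o(1))|v_u|^2-(2\chi_J+r_n)|v_u|\ge-(1+o(1))(\chi_J+r_n)^2.$$
When $t_j\asymp\tau$, the inequality in (C.8) therefore holds for every $J$ that is not heavy. Moreover, Lemma C.1 gives

$$
P(J\text{ is heavy},\ \mathcal E)\le\prod_{j\in J}\pi_j,\qquad \pi_j=C_\delta e^{-(1-2\delta)t_j^2/2}.\tag{C.9}
$$

### C.3 Proof of (ii) and (iii)

Under the hypothesis of (ii), we may take $t_j^2=(2+c)\ln p<T_j^2$. If the constant $\delta$ in (C.9) is small enough, then $\sum_j\pi_j\to0$. With probability tending to one no set is heavy, which proves (ii).

For (iii), on $\mathcal C_n$, (C.6) gives $\sqrt n\|I_{SS}^{1/2}(\tilde\beta-\beta^*)_S\|\le2r_n$. The rate follows from $\mathbb E|v^*|^2=q$. Also $\sqrt n\,\xi_n^TI_{SS}^{1/2}(\beta^*-\beta_0)_S=e^Tv$ for a deterministic unit vector $v\in\mathcal V_0$. Since $\|v\|_\infty\to0$, (C.2) shows that its moment generating function converges to that of $N(0,1)$.

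### C.4 Proof of (i)

Under (C5) we have $p^\kappa\le n$, so $\tau^2=O(\ln n)$. Put $\Lambda=K/\kappa$. Schur complements inherit eigenvalue bounds. Hence $s_j^2\in[\kappa,K]$, and the principal submatrices of $R$ of order at most $m$ have eigenvalues in $[1/\Lambda,\Lambda]$.

Fix $M\in(0,\infty)$. By Section 2.1, the $T_j$ are either all positive or all zero. Choose $t_j$ proportional to $T_j$ in the first case, and all equal in the second, so that $2\sum_j\bar\Phi(t_j)=M$. The ratios of the $t_j$ are at most $\sqrt\Lambda$, so
$$\tau/\sqrt\Lambda\le t_j\le2\sqrt\Lambda\,\tau,\qquad \sum_je^{-t_j^2/2}=O(\tau).$$
If $\mu_n<M$, then $t_j<T_j$ for all $j$. If $\mu_n>M$, then $t_j>T_j$ for all $j$.

**Step 1. For any deterministic $\zeta_n=o(1/\tau)$, $P(|Z_j|\le t_j+\zeta_n\text{ for all }j)\to e^{-M}$.**

The shift changes each normal tail by a factor $1+o(1)$, so in this step we absorb it into $t_j$. We check the hypotheses of Lemma B.1 with $E_j=\{|Z_j|>t_j\}$ and $\bar r=1-1/\Lambda$. Hypothesis (a) follows from (C.1) and (C.2).

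Join $j$ and $l$ when $|R_{jl}|>p^{-2\vartheta}$. Any $m-1$ off-diagonal entries in a row of $R$ have sum of squares at most $\Lambda^2$. For $4\vartheta<\kappa$, the degree is therefore $O(p^{4\vartheta})$.

Let $J$ be a $k$-set without an edge. Fix signs $\sigma_j$, and write $Y=(\sigma_jZ_j)_{j\in J}$ and $t=(t_j)_{j\in J}$. Tilt the law by $\exp(t^TY)$. Under the tilted law $P'$, the responses follow the GLM with predictor $\eta+\sum_Jt_j\sigma_jz_j$. By (C.1) and (C.2),
$$
P(Y>t)=\exp\{-\|t\|^2/2+o(1)\}\ \mathbb E'\big[\exp\{-t^T(Y-t)\}1\{Y>t\}\big].
$$

By (C1), (C.1) and Hölder's inequality, $Y-t$ has mean $O(p^{-c})$ under $P'$, and its covariance is within $O(p^{-c})$ of the identity. The third absolute central moment of $y_i$ under $P'$ is at most $C(1+\omega_i)^{3/2}$, because its centered moment generating function is bounded at $\pm(1+\omega_i)^{-1/2}$. The third absolute central moments of the summands of $Y$ therefore add up to at most $n^{-1/2+o(1)}$.

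For independent centered vectors in $\mathbb R^k$ whose sum has identity covariance, the error of the normal approximation on convex sets is at most $Ck^{1/4}$ times the sum of third absolute moments (Bentkus, 2005). The function $\exp(-t^Tx)1\{x>0\}$ is a probability mixture of indicators of rectangles. The tilted expectation is thus
$$\prod_{j\in J}e^{t_j^2/2}\bar\Phi(t_j)+O(p^{-c}).$$
The product has order $\tau^{-k}$, so $P(Y>t)\sim\prod_J\bar\Phi(t_j)$ uniformly. Summing over signs gives $\sum_jP(E_j)\to M$ when $k=1$, and gives (b) for general $k$. Lemma B.1 completes the step.

**Step 2. For some $\zeta_n=o(1/\tau)$, outside an event of vanishing probability, $\max_j(|Z_j|-t_j)\le-\zeta_n$ implies (C.8).**

We split candidate sets into graph components, as Ji and Jin (2012) do in linear models. Our graph also records which null predictors can move the same signal coefficient.

Choose $\delta\le1/4$ so small that $\vartheta=5\Lambda\delta$ satisfies $4\vartheta<\kappa$ and $17\vartheta<1/(4\Lambda)$. In (C.9) we then have
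$$\sum_j\pi_j\le C\tau p^{4\Lambda\delta}\le p^\vartheta/10,\qquad \max_j\pi_j\le Cp^{-1/(4\Lambda)}.$$

Join $j,j'\in N$ if $|R_{jj'}|>p^{-2\vartheta}$, or if $|A_{lj}|$ and $|A_{lj'}|$ both exceed $p^{-2\vartheta}$ for some $l\in S$. Any $m$ columns of $A$ form a matrix of bounded operator norm. Each row and each column of $A$ thus has $O(p^{4\vartheta})$ entries above $p^{-2\vartheta}$ in modulus. The degree of the graph is at most $\Delta=Cp^{8\vartheta}$.

By (C.9), on $\mathcal E$, a heavy set of size greater than $p^\vartheta$ exists with probability at most
$$\sum_{k>p^\vartheta}\frac{(p^\vartheta/10)^k}{k!}\to0.$$
A connected heavy set of size at least two exists with probability at most
$$\sum_j\pi_j\sum_{k\ge2}\big(\Delta^2\max_l\pi_l\big)^{k-1}=O\big(p^{17\vartheta-1/(4\Lambda)}\big)\to0.$$
Exclude both events. It remains to verify (C.8) for $|J|\le p^\vartheta$.

By (C.4), $F(u)\ge0$ unless $|v_u|\le C\sqrt{|J|}\,\tau$. We may therefore assume $\|u\|_1\le Cp^\vartheta\tau$. Split $J$ into its connected components $J_i$, and split $u=\sum_iu^{(i)}$ accordingly. Correlations between components are at most $p^{-2\vartheta}$, so
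$$|v_u|^2\ge(1-\Lambda p^{-\vartheta})\sum_i|v_{u^{(i)}}|^2.$$

For each $l\in S$, at most one component contains an index $j$ with $|A_{lj}|>p^{-2\vartheta}$. The other components together contribute at most $p^{-2\vartheta}\|u\|_1\le H/2$ to $|(Au)_l|$. Hence $g_H(Au)\le\sum_ig_{H/2}(Au^{(i)})$.

It follows that $F(u)\ge\sum_iF'(u^{(i)})$. Here $F'$ is $F$ with $H/2$ in place of $H$, and with $\delta_n'=\delta_n+\Lambda p^{-\vartheta}$ in place of $\delta_n$. We show that $F'(u^{(i)})\ge-\sum_{J_i}t_j^2$ for each component.

A component of size at least two is not heavy, so the bound preceding (C.9) applies, and it holds equally for $F'$. For a component $\{j\}$, set $\zeta_n=r_n+\delta_n'\max_lt_l=o(1/\tau)$ and consider two cases.

- If $|u_j|\le\sqrt\kappa H/2$, the term $g_{H/2}$ vanishes. Since $|Z_j|\le t_j-\zeta_n$, we get $F'\ge-(|Z_j|+r_n/2)^2/(1-\delta_n')\ge-t_j^2$.
- If $|u_j|>\sqrt\kappa H/2$, then $|u_j|\gg t_j$ and $F'\ge u_j^2/2-2t_j|u_j|\ge0$.

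Adding over the components proves (C.8).

**Step 3. If $t_j>T_j$ and $|Z_j|>t_j+r_n+Cn^{-1/2}\tau^2$ for some $j$, then no minimizer has support $S$.**

Such a minimizer would be a base point, by (C.6). By (2.2), there is $u\in(0,2t_j)$ with $u^2+\varphi\{u/(\sqrt ns_j)\}<2t_ju$. Add $\operatorname{sgn}(Z_j)uz_j$ to the linear predictor. The new point is feasible because $q<m$.

The added vector has sup-norm $o(1)$. The signal coefficients move by $O(\tau/\sqrt n)=o(\beta_{\min})$, so they stay where $\varphi$ is Lipschitz. By the reverse form of (C.3), $Q$ changes by at most
$$u\,(2t_j-2|Z_j|+r_n+Cn^{-1/2}\tau^2)<0,$$
which contradicts minimality.

**Conclusion.** Pass to a subsequence along which $\mu_n\to\mu\in[0,\infty]$. Steps 1 and 2 give $\liminf P(\mathcal C_n)\ge e^{-M}$ for every finite $M>\mu$. Steps 1 and 3 give $\limsup P(\mathcal C_n)\le e^{-M}$ for every positive $M<\mu$. Hence $P(\mathcal C_n)\to e^{-\mu}$ along the subsequence, which proves (i). $\square$

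## D Proof of Corollary 3.3

In (i), the number $k^*=a^*\ln n/n$ is bounded. For fixed $r>1$, the ratio $\Theta(rk)/\Theta(k)$ is continuous, exceeds one, and tends to $r^{1/4}$ as $k\to0$. It is therefore bounded away from one on bounded intervals.

By (2.4), the first hypothesis on $a$ gives $T_j^2\ge(2+c)\ln p$ for all $j$, so $\mu_n\to0$. The second gives $T_j^2\le(2-c)\ln p$ for all $j$, so $\mu_n\to\infty$. The asymptotic form of $a^*$ follows from (2.5).

If $\liminf a/n>0$, then (2.5) gives $T_j^2=\ln n-o(1)$ uniformly. Hence $2\bar\Phi(T_j)\sim\{2/(\pi n\ln n)\}^{1/2}$. Since $q=o(\sqrt n)$, the formula in (ii) follows from Theorem 3.2. Finally, $T_j^2<\ln n$ for every $a$, which gives the last assertion. $\square$

## E Proof of Theorem 3.4

**Step 1: Gaussian approximation.** Let $\hat\beta^o$ be the MLE of the true model, padded with zeros. Put $U=\nabla_NL(\hat\beta^o)$, $W=\nabla L(\beta_0)/\sqrt n$ and $\Sigma=I_{NN}-I_{NS}I_{SS}^{-1}I_{SN}$.

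On the ball $\|\beta-\beta_0\|\le\sqrt{p\lambda/n}$, the linear predictors move by $O(p\sqrt{\lambda/n})$. So $-\nabla^2L/n$ differs from $I$ by this order in operator norm. Since $\|W\|=O_p(\sqrt p)$, concavity places both MLEs in the ball with probability tending to one. The score equations then give, with errors $O(p^{3/2}\lambda/\sqrt n)$,
$$U/\sqrt n\approx W_N-I_{NS}I_{SS}^{-1}W_S,\qquad \sqrt n\hat\beta_N\approx\Sigma^{-1}(W_N-I_{NS}I_{SS}^{-1}W_S).$$

We use Yurinskii's coupling (Pollard, 2002, Chapter 10). A sum of independent centered vectors $\xi_i\in\mathbb R^p$ can be coupled to within $3\delta$ of a Gaussian vector with the same covariance, except with probability $CB(1+|\ln B|/p)$, where $B=p\delta^{-3}\sum_i\mathbb E\|\xi_i\|^3$. For $W$ we have $B\le Cp^{5/2}n^{-1/2}\delta^{-3}$, so we may take $\delta=n^{-c}$.

We obtain $G\sim N(0,\Sigma)$ and $G^*=\Sigma^{-1}G$ such that, with probability tending to one, for all $j\in N$,

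$$
|\hat\beta_j|\le C\sqrt{\lambda/n},\qquad |U_j|\le C\sqrt{n\lambda},\qquad \hat\beta_jU_j=G_jG_j^*+O(n^{-c}).\tag{E.1}
$$

We work on this event in Steps 2 and 3. On it, $Q$ is bounded below, so the flow exists for all time.

**Step 2: The signal coordinates.** Write $f(\gamma)=\gamma w(\gamma)$ and $\Gamma=n^{-2/5}$. Let $t_*\in(0,\infty]$ be the first time at which $\max_{j\in N}|\gamma_j|=\Gamma$. For $t\le t_*$ we have $\|\beta_N\|_1\le ap\Gamma^3\le a/n$.

On the open orthant containing $\beta_{0S}$, define
$$\Psi(\gamma_S)=\sum_{l\in S}\int_{f^{-1}(\hat\beta_l^o)}^{\gamma_l}\frac{f(s)-\hat\beta_l^o}{f'(s)}\,ds.$$
This is the Bregman function obtained by viewing a reparameterized gradient flow as a mirror flow (Amid and Warmuth, 2020).

We have $f'(s)\sim3as^2$ at zero and $f'(s)\to1$ at infinity. So $\Psi$ diverges at the boundary of the orthant and at infinity. The set $\{\Psi\le\Psi(\gamma_S(0))+1\}$ therefore lies in a fixed compact subset of the orthant. There $\Psi\asymp\|\beta_S-\hat\beta_S^o\|^2$, and $L(\cdot,0)/n$ is strongly concave. For $t\le t_*$, while the flow is in this set,
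$$
\frac{d\Psi}{dt}=\frac2n(\beta_S-\hat\beta_S^o)^T\nabla_SL(\beta_S,0)+O(\lambda/n)\|\beta_S-\hat\beta_S^o\|\le-c\Psi+C\lambda^2/n^2.
$$
The flow thus stays in the set. For $t\le t_*$ and a constant $c_0>0$, we obtain

$$
\|\beta(t)-\hat\beta^o\|_1\le C(e^{-c_0t}+\lambda/n),\qquad \partial_jL(\beta(t))=U_j+O(ne^{-c_0t}+\lambda)\quad(j\in N).\tag{E.2}
$$

**Step 3: The null coordinates.** A coordinate that starts at zero stays there, and the others keep their signs. Near zero, $w'=2a\gamma\{1+O(\gamma^4)\}$ and $f'=3a\gamma^2\{1+O(\gamma^4)\}$. For $j\in N$ and $t\le t_*$, this gives

$$
\frac{d\ln|\gamma_j|}{dt}=\frac{2a+o(1)}n\Big[3\gamma_j\,\partial_jL(\beta)\{1+O(\Gamma^4)\}-\lambda\Big].\tag{E.3}
$$

Let $t_\circ=(\ln n)/c_0$. By (E.1)–(E.3), $\ln|\gamma_j|$ changes by $O(\Gamma)$ up to time $\min(t_\circ,t_*)$. Hence $t_\circ<t_*$ and $\gamma_j(t_\circ)=\hat\beta_j\{1+O(\Gamma)\}$. For $t_\circ\le t\le t_*$, the bracket in (E.3) equals
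$$3\gamma_jU_j-\lambda+O(n^{-1/3}).$$

*Suppose first that $\max_j3\hat\beta_jU_j\le\lambda-n^{-1/4}$.* After $t_\circ$, each bracket is at most $-n^{-1/4}/2$ as long as $|\gamma_j|\le|\gamma_j(t_\circ)|$. So $t_*=\infty$ and $\gamma_N(t)\to0$.

The trajectory is bounded and its limit points are stationary. By (E.2), they have $\|\beta_S-\hat\beta_S^o\|\le C\lambda/n$. On this ball the restriction of $Q$ to $S$ has Hessian at least $cn-C\lambda$ in $\beta_S$, so the limit point is unique. At the limit, the Hessian in $\gamma$ is block diagonal. Its signal block is positive definite, and its null block is $2a\lambda$ times the identity. Thus $\mathcal G_n$ occurs, and the limit has the properties claimed in the theorem.

*Suppose next that $\max_j3\hat\beta_jU_j\ge\lambda+n^{-1/4}$.* The maximizing coordinate grows exponentially after $t_\circ$, so $t_*<\infty$. By (E.2) and Taylor's formula, at time $t_*$,
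$$
Q(\beta)-Q(\hat\beta^o)=\sum_{j\in N}w(\gamma_j)(\lambda-2\gamma_jU_j)+O(\lambda^2/n).
$$

A coordinate with $|\gamma_j(t_*)|\le2|\gamma_j(t_\circ)|$ contributes $O(\lambda^2/n)$, by (E.1). For any other coordinate, the bracket in (E.3) is nonnegative at the last time before $t_*$ at which $\gamma_j=\gamma_j(t_\circ)$. Hence $3\gamma_j(t_\circ)U_j\ge\lambda-o(1)$, and its contribution is negative.

For a coordinate with $|\gamma_j(t_*)|=\Gamma$, the same inequality and (E.1) give $\gamma_j(t_*)U_j\ge c\Gamma\sqrt{n\lambda}$. Its contribution is at most $-c\Gamma^3\sqrt n=-cn^{-7/10}$. Since $p\lambda^2/n=o(n^{-7/10})$, we conclude that
$$Q(\beta(t_*))\le Q(\hat\beta^o)-cn^{-7/10}.$$

On the other hand, every $\beta$ supported in $S$ has $Q(\beta)\ge Q(\hat\beta^o)-C\lambda^2/n$. Indeed, in a fixed small ball around $\hat\beta^o$, the difference $Q(\beta)-Q(\hat\beta^o)$ is at least $cn\|\beta-\hat\beta^o\|^2-C\lambda\|\beta-\hat\beta^o\|$. Outside the ball it is at least $cn-q\lambda$. Since $Q$ does not increase along the flow, $\mathcal G_n$ fails.

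**Step 4: The probability.** By Step 3 and (E.1), it suffices to prove the following for every deterministic $x=\lambda/3+o(1)$: the probability that none of the events $E_j=\{G_jG_j^*>x\}$ occurs is $e^{-\nu_n}+o(1)$.

The variables $G_j$ and $G_j^*$ have variances $s_j^2$ and $(I^{-1})_{jj}$, and covariance one. Taking the sum and the difference of their standardized versions gives
$$G_jG_j^*=\alpha_jZ_j^2-(\alpha_j-1)Z_j'^2,$$
where $Z_j$ and $Z_j'$ now denote independent standard normal variables. The $\alpha_j$ are bounded. Put $t_j^2=x/\alpha_j$, so that $E_j\subset\{|Z_j|>t_j\}$. Conditioning on $Z_j'$ and using Mills' ratio gives, uniformly in $j$,

$$
P(E_j)\sim2\bar\Phi(t_j)\,\mathbb E\exp\Big\{-\frac{\alpha_j-1}{2\alpha_j}Z_j'^2\Big\}
=2\bar\Phi(t_j)\sqrt{\frac{\alpha_j}{2\alpha_j-1}}.\tag{E.4}
$$

Hence $\sum_jP(E_j)\sim\nu_n$.

Pass to a subsequence with $\nu_n\to\nu\in[0,\infty]$. If $\nu=0$, the union bound suffices. If $\nu=\infty$, apply the argument below to subcollections whose probabilities sum to $M+o(1)$, and then let $M\to\infty$. For $\nu>0$ we have $\ln p\asymp\ln n$, so $t_j\asymp\tau$. It remains to check the hypotheses of Lemma B.1.

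We have $Z=D_1(\Sigma+D_2)G^*$, where $D_1$ and $D_2$ are positive diagonal matrices with entries bounded away from zero and infinity. The covariance of $Z$ therefore has eigenvalues bounded away from zero, which gives $\bar r<1$. Hypothesis (a) holds because $Z$ is Gaussian.

For (b), join $j$ and $l$ if some covariance between $(G_j,G_j^*,Z_j)$ and $(G_l,G_l^*,Z_l)$ exceeds $p^{-2\vartheta}$ in modulus. The joint covariance matrix has bounded operator norm, so the degree is $O(p^{4\vartheta})$.

On a $k$-set $J$ without an edge, the covariance of $(G_j,G_j^*)_{j\in J}$ is within $O(p^{-2\vartheta})$ of its block diagonal part. The square roots of these two matrices differ by $O(p^{-\vartheta})$. Generate both Gaussian laws from one standard normal vector. The corresponding products $G_jG_j^*$ differ by $o(1)$ unless that vector has norm above $\ln n$, an event whose probability is smaller than any power of $1/n$. Since (E.4) is unchanged by an $o(1)$ shift of $x$, we get $P(\bigcap_JE_j)\sim\prod_JP(E_j)$. Lemma B.1 completes the proof. $\square$
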